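# Sharp model selection for simplicial approximation under known Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud of $n$ points of $\mathbb R^D$, observed with Gaussian noise of known level $\sigma$, can be denoised by projection on a simplicial complex. Caillerie and Michel proposed a penalized criterion for choosing this complex in a collection. Their risk bound holds up to a constant factor and does not involve the actual risks of the candidates. This article gives a data-driven penalty that satisfies an oracle inequality with leading constant one, without any geometric hypothesis on the complexes. For $2\le M\le e^n$ complexes with smallest risk $R^*$, the excess risk is at most an absolute constant times
$$(\sigma^2+R^*)\sqrt{\frac{\ln M}{n}}\,\Big(\ln\frac{en}{\ln M}\Big)^{1/4}.$$
For each fixed $D$, no selection rule has a better worst-case order, logarithmic factor included. The inequality extends to weighted collections and to landmarks chosen on a fixed finite grid from the same data.

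**Keywords:** computational geometry, simplicial complexes, model selection, penalization, oracle inequality, minimax lower bound.

## 1 Introduction

Projection on a low-dimensional set is a classical way of removing noise from a point cloud. When the underlying shape is not linear, simplicial complexes are convenient candidates for this set. They usually come in families indexed by a scale parameter. A complex that is too small misses part of the shape, and one that is too large reproduces the noise.

Caillerie and Michel [4] treated the choice of the complex as a model selection problem. Using Massart's theorem for non linear Gaussian models [10], they obtained a penalty proportional to the logarithm of the size of the complex, together with a risk bound. Their theorem requires homogeneous complexes whose simplices are large compared with the noise. They also point out two limitations. The penalty has to be calibrated by a heuristic method, and the selected estimator is not compared with the best estimator of the collection.

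Several other works are related to this question. Biau and Fischer [3] select the parameters of principal curves, for the mean squared distance to the curve rather than the denoising risk. Baraud, Giraud and Huet [1] select among arbitrary estimators through auxiliary linear spaces, with a leading constant larger than one. Stein's unbiased risk estimate [13] yields leading constant one for Lipschitz estimators [2], but the projection on a non convex complex is discontinuous. Hansen and Sokol [9] showed that its degrees of freedom contain a singular term which Stein's formula misses, and they left the estimation of this term open.

Discontinuous estimators have been handled by smoothing [7] and by adding noise [12]. The work closest to our method is that of Chen, Lei, Sudijono, Sun and Xie [6] on thresholding decisions for real observations. They smooth Stein's identity with the sinc kernel. This estimates the value of a fixed rule at the optimal rate $(\ln n)^{1/4}/\sqrt n$, and gives regret bounds that are optimal up to logarithmic factors. We borrow from them the use of a band-limited kernel in Stein's identity.

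In this paper the kernel is applied to the squared distance to the complex, along a random line through each observation. The projection is monotone along any line. This controls the variance of the penalty however many discontinuities there are, and the random direction makes the constants independent of $D$. For a known noise level, we obtain an oracle inequality with leading constant one for arbitrary closed sets (Theorem 2). A safeguarded version of the procedure also satisfies the bound of [4], up to a constant factor (Corollary 1). Finally, the remainder term has the exact minimax order in each fixed dimension (Theorem 3).

Section 2 sets the framework and recalls the result of [4]. Section 3 contains the upper bounds and Section 4 the lower bounds. A discussion follows, and the longer proofs are given in the Appendix.

## 2 Statistical framework

We write $|\cdot|$, $\langle\cdot,\cdot\rangle$ and $d(\cdot,\cdot)$ for the Euclidean norm, scalar product and distance. We observe
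$$X_i=x_i+\sigma\xi_i,\qquad i=1,\dots,n,$$
where the $x_i\in\mathbb R^D$ are unknown and arbitrary, $\sigma>0$ is known, and the $\xi_i$ are independent standard Gaussian vectors. The stacked vectors $X,x,\xi$ belong to $\mathbb R^Q$, with $Q=nD$. On this space we also use the normalized norm $\|u\|^2=|u|^2/Q$.

Let $(C_\alpha)_{\alpha\in\mathcal A}$ be a countable collection of nonempty closed subsets of $\mathbb R^D$, with weights such that
$$w_\alpha\ge1,\qquad \sum_{\alpha\in\mathcal A}e^{-w_\alpha}\le1. \tag{1}$$
If the sum is a finite number $\Sigma$, adding $1+\ln_+\Sigma$ to each weight gives (1).

Let $\pi_\alpha$ be a Borel nearest point map onto $C_\alpha$. The nearest point is unique almost everywhere [9, Theorem 1]. The least squares estimator on $C_\alpha^n$ is $\hat x_\alpha=(\pi_\alpha(X_i))_{i\le n}$. Its loss, risk, sum of squares and bias are
$$L(\alpha)=\|\hat x_\alpha-x\|^2,\quad R(x,\alpha)=\mathbb E L(\alpha),\quad SS(\alpha)=\|X-\hat x_\alpha\|^2,\quad b(\alpha)=\inf_{t\in C_\alpha^n}\|x-t\|^2 .$$
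The ideal penalty $\operatorname{pen}_{\rm id}(\alpha)=2\sigma\langle\xi,\hat x_\alpha-x\rangle/Q$ satisfies
$$SS(\alpha)+\operatorname{pen}_{\rm id}(\alpha)=L(\alpha)+\sigma^2\|\xi\|^2. \tag{2}$$
We also have
$$b\le L,\qquad L\le 2SS+2\sigma^2\|\xi\|^2,\qquad SS\le 2L+2\sigma^2\|\xi\|^2. \tag{3}$$
We put $\zeta=\|\xi\|^2-1$, so that $\mathbb E\zeta^2=2/Q$. The standard Gaussian density on $\mathbb R$ is denoted by $\varphi$.

Fix once and for all an even kernel $K$ whose Fourier transform $\hat K$ is real, infinitely differentiable, compactly supported and equal to $1$ on $[-2,2]$. Thus $K$ is a Schwartz function with integral one. The letters $c,c'$ denote positive constants that may change from line to line. They depend at most on $K$, and we call them absolute.

### 2.1 Simplicial complexes

Complexes are finite and are identified with their supports. A complex $C$ is $k$-homogeneous if all its maximal simplices have dimension $k$. For $k\geq1$, let $\Delta_s$ be the diameter of the smallest ball containing the $k$-simplex $s$, for the norm $|\cdot|/\sqrt D$. Put $|C|_k=(\sum_s\Delta_s^k)^{1/k}$ and $\delta_C=\min_s\Delta_s$.

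Theorem 2 of [4] assumes that every $C_\alpha$ is $k$-homogeneous and that, with $\kappa\ge96$,
$$\sigma\le\delta_{C_\alpha}\sqrt{D/k}\,\Big[4\kappa\Big(\sqrt{\ln(4|C_\alpha|_k/\delta_{C_\alpha})}+\sqrt\pi\Big)\Big]^{-1}. \tag{4}$$
It provides a deterministic penalty for which the risk of the selected estimator is at most a constant multiple of
$$\inf_{\alpha\in\mathcal A}\Big\{b(\alpha)+\sigma^2\frac kD\ln\frac{|C_\alpha|_k\sqrt D}{\sigma\sqrt k}+\frac{\sigma^2w_\alpha}{Q}\Big\}. \tag{5}$$
The middle term does not decrease with $n$. It also charges for the parts of the complex that lie far from the data.

## 3 Selection of a simplicial complex

### 3.1 A bound for non linear Gaussian models

We begin with a general result, which will serve as a safeguard in Corollary 1. In this subsection the models $C_\alpha^n$ may be replaced by arbitrary nonempty closed sets $S_\alpha\subset\mathbb R^Q$.

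Let $\tau\in(0,1)$ and $s=1/(1-\tau)$. Denote by $R_s(x,\alpha)$ the risk of the least squares estimator on $S_\alpha$ when the noise level is $s\sigma$. Let $\xi'$ be an independent copy of $\xi$, and put
$$SS'(\alpha)=Q^{-1}\,\mathbb E\big[d(X+\sigma\sqrt{s^2-1}\,\xi',S_\alpha)^2\,\big|\,X\big].$$

**Theorem 1.** *Under (1), the criterion*
$$\widetilde{\operatorname{crit}}(\alpha)=SS(\alpha)+\frac{1-\tau}{\tau}\big(SS(\alpha)-SS'(\alpha)\big)+\frac{8\sigma^2w_\alpha}{\tau^3Q}$$
*has almost surely a minimizer $\tilde\alpha$, and for all $x$,*
$$\mathbb EL(\tilde\alpha)\le s\,\inf_{\alpha\in\mathcal A}\Big\{R_s(x,\alpha)+\frac{8\sigma^2w_\alpha}{\tau^3Q}\Big\}.$$

No entropy computation is needed here. However, as with the coupled bootstrap [12], the benchmark is a risk at an inflated noise level. To reach the true oracle we use the product structure of $C_\alpha^n$.

### 3.2 Main results

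Let $\theta$ be uniform on the unit sphere of $\mathbb R^D$. For a nonempty closed set $C\subset\mathbb R^D$ and $T\ge1$, define
$$p_{C,T}(y)=1-\frac{T^2}{2\sigma^2}\,\mathbb E_\theta\int_{\mathbb R}K''(t)\;d\Big(y+\frac{\sigma t}{T}\theta,\;C\Big)^2dt. \tag{6}$$
If $C$ is an affine subspace of dimension $k$, then $p_{C,T}=k/D$. In general, $D\,p_{C,T}$ estimates the degrees of freedom of the projection, including their singular part. The convexity argument at the start of the next proof is the one used in [9].

**Proposition 1.** *Let $X_1=x_1+\sigma\xi_1$ and let $\pi$ be a Borel nearest point map onto $C$. Put*
$$q=\frac{\langle\xi_1,\pi(X_1)-x_1\rangle}{\sigma D},\qquad V=1+\frac{d(x_1,C)^2}{\sigma^2D}.$$
*Then for all $T\ge1$,*
$$|\mathbb Ep_{C,T}(X_1)-\mathbb Eq|\le c\sqrt V e^{-T^2},\qquad \mathbb E\,p_{C,T}(X_1)^2\le c\,TV .$$

*Proof.* We may take $\sigma=1$ and $x_1=0$. Write $d_0=d(0,C)$. Let $\theta$ be independent of $\xi_1$, and put $Z=\langle\xi_1,\theta\rangle$ and $\xi^\perp=\xi_1-Z\theta$. Then $Z$ is standard Gaussian and independent of $(\theta,\xi^\perp)$. For $z\in\mathbb R$ let
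$$Y_z=\xi^\perp+z\theta,\qquad f(z)=\tfrac12d(Y_z,C)^2,\qquad g(z)=\langle\theta,\pi(Y_z)\rangle,\qquad \rho(z)=z-g(z).$$

*Reduction to the line.* The function
$$z\mapsto \tfrac12|Y_z|^2-f(z)=\sup_{t\in C}\big\{\langle t,Y_z\rangle-\tfrac12|t|^2\big\}$$
is convex, and $g(z)$ is a subgradient at $z$. Hence $g$ is nondecreasing, its distributional derivative is a nonnegative measure $\mu$, and $f'=\rho$ almost everywhere.

Let $K_T(t)=TK(Tt)$. By (6), $p_{C,T}(\xi_1)=\mathbb E[\tilde p\mid\xi_1]$, where
$$\tilde p=1-\int K_T''(z-Z)f(z)\,dz=1+\int K_T'(z-Z)\rho(z)\,dz=\int K_T(z-Z)\,\mu(dz). \tag{7}$$
The integrations by parts are valid because $f$ and $g$ grow polynomially.

*A moment bound.* We claim that for every $z$,
$$\mathbb E\rho(z)^2\le8V(1+z^2). \tag{8}$$
We have $\rho(z)=\langle\theta,Y_z-\pi(Y_z)\rangle$ and $|Y_z-\pi(Y_z)|\le d_0+|Y_z|$. Moreover $|Y_z|^2-z^2$ has the $\chi^2_{D-1}$ law. If $D\le3$, this gives $\mathbb E\rho(z)^2\le2d_0^2+2z^2+4$, and (8) follows.

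Let $D\ge4$. The law of $(\theta,Y_z)$ is invariant under simultaneous orthogonal transformations, and $\langle\theta,Y_z\rangle=z$. So the matrix $\mathbb E[\theta\theta^t\mid Y_z]$ has the eigenvalue $z^2/|Y_z|^2$ in the direction of $Y_z$, and a single eigenvalue, at most $1/(D-1)$, on the orthogonal complement. Since $\mathbb E|Y_z|^{-2}\le1/(D-3)\le4/D$,
$$\mathbb E\rho(z)^2\le2\,\mathbb E\Big[(d_0^2+|Y_z|^2)\Big(\frac{z^2}{|Y_z|^2}+\frac1{D-1}\Big)\Big]\le\frac{8d_0^2}{D}(1+z^2)+2\Big(1+\frac43z^2\Big).$$
This proves (8).

*Bias.* Since $Y_Z=\xi_1$ and $\mathbb E\theta\theta^t=I/D$,
$$\mathbb Eq=\mathbb E[Zg(Z)]=1+\int\varphi'(z)\,\mathbb E\rho(z)\,dz.$$
Put $h=K_T*\varphi-\varphi$. By (7), (8) and the Cauchy–Schwarz inequality,
$$|\mathbb E\tilde p-\mathbb Eq|=\Big|\int h'(z)\,\mathbb E\rho(z)\,dz\Big|\le c\sqrt V\Big(\int(1+z^2)^2h'(z)^2dz\Big)^{1/2}.$$
The Fourier transform of $(1+z^2)h'$ is $(1-\partial_\omega^2)\big[i\omega(\hat K(\omega/T)-1)e^{-\omega^2/2}\big]$. It vanishes for $|\omega|<2T$ and is bounded by $c(1+|\omega|)^3e^{-\omega^2/2}$. Its $L^2$ norm is therefore at most $ce^{-T^2}$. Plancherel's formula gives the first assertion.

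*Second moment.* We have $1+|z|\le(1+|z-v/T|)(1+|v|)$, so
$$\mathbb EK_T(z-Z)^2=T\int K(v)^2\varphi(z-v/T)\,dv\le cT(1+|z|)^{-6}.$$
We apply Minkowski's inequality to the last expression in (7), first conditionally on $(\theta,\xi^\perp)$ and then to the sum over unit intervals. This gives
$$(\mathbb E\tilde p^2)^{1/2}\le c\sqrt T\sum_{j\in\mathbb Z}(1+|j|)^{-3}\big(\mathbb E\,\mu((j,j+1])^2\big)^{1/2}.$$
By monotonicity,
$$\mu((j,j+1])\le g(j+2)-g(j)\le2+|\rho(j)|+|\rho(j+2)|.$$
By (8), the $L^2$ norm of the right side is at most $c\sqrt V(1+|j|)$. Thus $\mathbb E\tilde p^2\le cTV$, and Jensen's inequality completes the proof. ∎

We can now define the penalty. Let
$$\psi(t)=\sqrt t\,\big(\ln(e/t)\big)^{1/4},\qquad 0<t\le1.$$
This function increases from $0$ to $1$. For $w_\alpha\le n$ put
$$T_\alpha=\sqrt{\ln(en/w_\alpha)},\qquad \varepsilon_\alpha=\psi(w_\alpha/n)=\sqrt{T_\alpha w_\alpha/n},\qquad B_\alpha=T_\alpha/\varepsilon_\alpha .$$
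Writing $[u]_B$ for the truncation of $u$ to $[-B,B]$, we set
$$\operatorname{pen}_0(\alpha)=\frac{2\sigma^2}{n}\sum_{i=1}^n\big[p_{C_\alpha,T_\alpha}(X_i)\big]_{B_\alpha}.$$
For affine subspaces this is Mallows' penalty. Truncating at a level that depends on the required confidence is a familiar device in robust mean estimation; see [5].

**Theorem 2.** *There are absolute constants $\eta_0$ and $c$ with the following property. Let the $C_\alpha$ be nonempty closed subsets of $\mathbb R^D$, with weights satisfying (1) and $w_\alpha\le n$. Take*
$$\operatorname{pen}(\alpha)=\operatorname{pen}_0(\alpha)+\eta\,\varepsilon_\alpha\big(\sigma^2+SS(\alpha)\big),$$
*where either $\eta\ge\eta_0$, or $\eta=0$ and all the weights are equal. Let $\hat{\mathcal A}$ be a nonempty subset of $\mathcal A$, which may depend on the data in any measurable way. Let $\hat\alpha$ minimize $SS+\operatorname{pen}$ over $\hat{\mathcal A}$. Then for all $x\in\mathbb R^{Q}$,*
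$$\mathbb EL(\hat\alpha)\le\mathbb E\min_{\alpha\in\hat{\mathcal A}}\Big\{L(\alpha)+c(1+\eta)\,\varepsilon_\alpha\big(\sigma^2+L(\alpha)\big)\Big\}. \tag{9}$$

The basic case is a collection of $M$ complexes with $2\le M\le e^n$. Take $w_\alpha=\max(1,\ln M)$, $\eta=0$ and $\hat{\mathcal A}=\mathcal A$. With $R^*(x)=\min_\alpha R(x,\alpha)$, we get
$$\mathbb EL(\hat\alpha)\le R^*(x)+c\,\psi\Big(\frac{\ln M}n\Big)\big(\sigma^2+R^*(x)\big). \tag{10}$$
In this case the penalty contains no constant to calibrate. If $\ln M=o(n)$ and $R^*(x)/\sigma^2$ stays bounded away from zero, the selected risk is at most $(1+o(1))R^*(x)$.

The random set $\hat{\mathcal A}$ addresses a difficulty raised in the discussion of [4], namely that landmarks are computed from the observations. Fix a finite grid $\Lambda\subset\mathbb R^D$ and a rule that builds at most $M$ complexes on any $\ell$ landmarks of $\Lambda$. Let $\mathcal A$ index all the complexes so obtained. Give them the common weight $w=1+\ell\ln(\operatorname{card}\Lambda)+\ln M$, and suppose that $w\le n$. The landmarks may then be produced from $X$ by any algorithm and rounded to $\Lambda$. Taking for $\hat{\mathcal A}$ the complexes built on them, (9) compares $\hat\alpha$ with the best of these complexes, without splitting the sample.

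When $D$ is large compared with $n$, the remainder in (9) can exceed (5). A comparison with the estimator of Theorem 1 removes this drawback. Assume only (1), and let $\mathcal A_n=\{\alpha:w_\alpha\le n\}$. Let $\hat\alpha$ be given by Theorem 2 on $\mathcal A_n$ with $\eta=\eta_0$, and let $\tilde\alpha$ be given by Theorem 1 on $\mathcal A$ with $\tau=1/2$. Put $\hat U=2\,\widetilde{\operatorname{crit}}(\tilde\alpha)+4\sigma^2$ and
$$\alpha^\star=\begin{cases}\hat\alpha&\text{if }\mathcal A_n\ne\emptyset\text{ and }\|\hat x_{\hat\alpha}-\hat x_{\tilde\alpha}\|^2\le4\big(\hat U-\sigma^2/\sqrt n\big),\\ \tilde\alpha&\text{otherwise.}\end{cases}$$

**Corollary 1.** *Suppose that each $C_\alpha$ is a union of $N_\alpha$ simplices of dimension at most $k_\alpha$. Then for all $x$, both of the following bounds hold:*
$$\mathbb EL(\alpha^\star)\le\inf_{\alpha\in\mathcal A_n}\Big\{R(x,\alpha)+c\,\varepsilon_\alpha\big(\sigma^2+R(x,\alpha)\big)\Big\}, \tag{11}$$
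$$\mathbb EL(\alpha^\star)\le c\inf_{\alpha\in\mathcal A}\Big\{b(\alpha)+\sigma^2\,\frac{k_\alpha+1+\ln N_\alpha}{D}+\frac{\sigma^2w_\alpha}{Q}\Big\}. \tag{12}$$

Inequality (12) contains the bound of [4]. Indeed, a $k$-homogeneous complex satisfies $N_\alpha\le(|C_\alpha|_k/\delta_{C_\alpha})^k$, and (4) implies $\delta_{C_\alpha}\sqrt{D/k}\ge e^2\sigma$. Hence
$$k+1+\ln N_\alpha\le k\ln\frac{|C_\alpha|_k\sqrt D}{\sigma\sqrt k}.$$
So a single estimator satisfies the sharp inequality (11) and, whenever the theorem of [4] applies, the bound (5) up to an absolute factor.

## 4 Optimality of the penalty

We first show that a penalty must depend on the data in order to satisfy (10), even under the hypotheses of [4].

**Proposition 2.** *Let $D\ge2$, $n\ge1$, and let $r<r_D:=\mathbb E\max_{j\le D}\xi_{1j}^2$. There are two graphs satisfying (4) such that, for every deterministic penalty, the penalized least squares estimator has risk at least $rR^*(x)$ at some $x$.*

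Note that $r_D>1$, and that $r_D\sim2\ln D$ as $D\to\infty$.

*Proof.* Take $\sigma=1$ and let $(e_j)$ be the canonical basis. Let $I=[-A,A]e_1$, $S=\bigcup_{j\le D}[-A,A]e_j$ and $a=10Ae_1$. The graphs $C_\pm=(\pm a+S)\cup(\mp a+I)$ satisfy (4) for large $A$.

By symmetry we may assume $\operatorname{pen}(+)\le\operatorname{pen}(-)$. Take $x_i=a$ for all $i$. On the event $\{\max_i|\xi_i|\le A\}$ we have $SS(+)\le SS(-)$, and almost surely equality forces $\hat x_+=\hat x_-$. On this event the selected loss is therefore $Q^{-1}\sum_i\max_j\xi_{ij}^2$, whereas $L(-)=Q^{-1}\sum_i\xi_{i1}^2$. Both losses are always at most $4\|\xi\|^2$. As $A\to\infty$, the selected risk tends to $r_D/D$, uniformly in the penalty, and $R^*(x)$ tends to $1/D$. ∎

The next result applies to all selection rules, penalized or not.

**Theorem 3.** *Let $0\le k<D$, $\sigma>0$ and $2\le M\le e^n$. There is a collection of at most $M$ $k$-homogeneous simplicial complexes in $\mathbb R^D$ with the following property. For every selection rule $\check\alpha$, possibly randomized, there exists $x$ such that*
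$$\mathbb EL(\check\alpha)\ge R^*(x)+c\,\frac{\sqrt{D-k}}{D}\,\psi\Big(\frac{\ln M}{n}\Big)\big(\sigma^2+R^*(x)\big),$$
*where $c>0$ is absolute.*

For fixed $D$, this matches (10) over the whole range of $n$ and $M$. In particular the usual rate $\sqrt{\ln M/n}$ cannot be attained. The extra factor comes from the jumps of the projection: the risk involves the values of the density of the observations at these jumps, and such values cannot be estimated at the parametric rate.

## 5 Discussion

With a known noise level, a complex can be selected almost as well as by the oracle, whatever the geometry of the candidates. The method uses a complex only through its distance function. It therefore applies equally to $\alpha$-complexes and to the unions of convex hulls associated with Rips or witness complexes.

Some questions remain open. The upper bound is free of $D$, whereas the lower bound carries the factor $\sqrt{D-k}/D$, so the best dependence on $D$ is not determined. We have not evaluated the constant $\eta_0$ needed for unequal weights. The integrals defining the penalties are treated as exact, and their numerical approximation is not studied here. Finally, as in the theorem of [4], the penalty involves $\sigma$.

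## Appendix: proofs

By scaling, we take $\sigma=1$ throughout.

### A.1 Proof of Theorem 1

We use Maurey's Gaussian infimum convolution inequality [11]. If $f$ and $g$ are measurable and $f(z)-g(z')\le|z-z'|^2/4$ for all $z,z'\in\mathbb R^Q$, then $\mathbb Ee^{f(\xi)}\,\mathbb Ee^{-g(\xi)}\le1$.

Translate so that $x=0$. For a given $\alpha$ and for $a>0$, let
$$\Psi_a(z)=\sup_{t\in S_\alpha}\{2\langle t,z\rangle-a|t|^2\}=|z|^2/a-a\,d(z/a,S_\alpha)^2.$$
The supremum is attained at a projection of $z/a$ on $S_\alpha$. Put $\delta=\tau(1-\tau)$ and $W=(\xi+\sqrt{s^2-1}\,\xi')/s$, which is standard Gaussian. Write $\mathbb E'$ for the expectation given $\xi$, and define
$$U_\alpha=\frac1{\delta Q}\Big(\mathbb E'\Psi_{1-\tau}(W)-\Psi_1(\xi)+\frac{8w_\alpha}{\tau^2}\Big).$$
We have $Q\,SS=|\xi|^2-\Psi_1(\xi)$ and $(1-\tau)Q\,SS'=s\,\mathbb E'|W|^2-\mathbb E'\Psi_{1-\tau}(W)$. Also $|\xi|^2-s\,\mathbb E'|W|^2=\tau Q(\zeta-s)$. Hence
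$$\widetilde{\operatorname{crit}}(\alpha)=(1-\tau)U_\alpha+\zeta-s. \tag{13}$$

Evaluating $\Psi_1(W)$ at the maximizer for $\Psi_{1-\tau}(W)$ gives $\mathbb E[\Psi_{1-\tau}(W)-\Psi_1(W)]\le\tau QR_s(x,\alpha)$. Since $W$ and $\xi$ have the same law,
$$\mathbb EU_\alpha\le s\Big(R_s(x,\alpha)+\frac{8w_\alpha}{\tau^3Q}\Big). \tag{14}$$

Next, $1-\delta=1-\tau+\tau^2$ and $2\langle t,z-z'\rangle\le\tau^2|t|^2+|z-z'|^2/\tau^2$. Therefore
$$\Psi_{1-\delta}(z)-\Psi_{1-\tau}(z')\le|z-z'|^2/\tau^2.$$
Let $\mathcal E_\alpha=\exp\big(\frac{\tau^2}8[\Psi_{1-\delta}(\xi)-\mathbb E'\Psi_{1-\tau}(W)]\big)$. The inequalities of Jensen, Cauchy–Schwarz and Maurey give
$$\mathbb E\mathcal E_\alpha\le\Big(\mathbb Ee^{\tau^2\Psi_{1-\delta}(\xi)/4}\;\mathbb Ee^{-\tau^2\Psi_{1-\tau}(W)/4}\Big)^{1/2}\le1.$$
So $\mathcal E=\sum_\alpha e^{-w_\alpha}\mathcal E_\alpha$ has mean at most one.

Evaluating $\Psi_{1-\delta}(\xi)$ at $\hat x_\alpha$ gives $\delta QL(\alpha)\le\Psi_{1-\delta}(\xi)-\Psi_1(\xi)$. Thus, for all $\alpha$,
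$$0\le L(\alpha)\le U_\alpha+\frac{8\ln(e^{-w_\alpha}\mathcal E_\alpha)}{\tau^2\delta Q}\le U_\alpha+\frac{8(\mathcal E-1)}{\tau^2\delta Q}. \tag{15}$$
When $\mathcal E<\infty$, the middle bound shows that only finitely many $U_\alpha$ lie below any given level. By (13), a minimizer $\tilde\alpha$ exists and $U_{\tilde\alpha}=\min_\alpha U_\alpha$. We conclude by applying (15) to $\tilde\alpha$, taking expectations and using (14). ∎

### A.2 Proof of Theorem 2

**Lemma 1.** *There is an absolute constant $c_0$ such that*
$$\Gamma=\max_{\alpha\in\mathcal A}\Big(|\operatorname{pen}_0(\alpha)-\operatorname{pen}_{\rm id}(\alpha)|-c_0\,\varepsilon_\alpha(1+b(\alpha))\Big)_+$$
*satisfies $\mathbb E\Gamma\le128\,\psi(1/n)$.*

*Proof.* The set $\mathcal A$ is finite because $w_\alpha\le n$. Fix $\alpha$ and drop it from the notation. Let $q_i$ and $V_i$ be the quantities of Proposition 1 for the $i$th observation, and let $\bar p_i=[p_{C,T}(X_i)]_B$. Then
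$$\operatorname{pen}_0-\operatorname{pen}_{\rm id}=2\Delta,\quad\text{where }\ \Delta=\frac1n\sum_i(\bar p_i-q_i),\qquad\text{and}\qquad \frac1n\sum_iV_i=1+b.$$
We have $|u-[u]_B|\le u^2/B$ and $e^{-T^2}\le\varepsilon$. So Proposition 1 gives
$$|\mathbb E(\bar p_i-q_i)|\le c\,\varepsilon V_i. \tag{16}$$

Any centered variable $Y$ satisfies $\mathbb Ee^{uY}\le1+\frac{u^2}2\mathbb E[Y^2e^{|uY|}]$. Let $|u|\le1/(16B)$, which is at most $1/16$. Since $|\bar p_i|\le B$, Proposition 1 gives
$$\mathbb Ee^{u(\bar p_i-\mathbb E\bar p_i)}\le e^{cu^2TV_i}. \tag{17}$$

Let $G=|\xi_i|/\sqrt D$. From $|\pi(X_i)-x_i|\le d(x_i,C)+2|\xi_i|$ we get
$$|q_i-\mathbb Eq_i|\le\sqrt{V_i}\,(G+1)+2(G^2+1),$$
and hence $|u(q_i-\mathbb Eq_i)|\le4u^2V_i+(G^2+1)/4$. By Jensen's inequality, $\mathbb Ee^{G^2/3}\le\sqrt3$. It follows that
$$\mathbb Ee^{u(q_i-\mathbb Eq_i)}\le1+cu^2V_ie^{4u^2V_i}\le e^{c'u^2V_i}. \tag{18}$$

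Take $\lambda=1/(32B)$, so that $\lambda T=\varepsilon/32$ and $n\lambda\varepsilon=w/32$. Combine (16) with (17) and (18) at $u=\pm2\lambda$, using the Cauchy–Schwarz inequality. This gives $\mathbb Ee^{\pm\lambda(\bar p_i-q_i)}\le e^{c_1\lambda\varepsilon V_i}$ for an absolute constant $c_1$. By independence,
$$\mathbb E\exp\big(n\lambda[\,|\Delta|-(c_1+32)\varepsilon(1+b)]\big)\le2e^{-w}.$$
Since $v_+\le e^v$ for all real $v$,
$$\mathbb E\big(|\Delta|-(c_1+32)\varepsilon(1+b)\big)_+\le\frac{2e^{-w}}{n\lambda}=64e^{-w}\sqrt{\frac T{nw}}\le64e^{-w}\psi(1/n).$$
Summing over $\alpha$ proves the lemma with $c_0=2(c_1+32)$. ∎

*General weights.* Put $\eta_0=3c_0$, let $\eta\ge\eta_0$, and write $\operatorname{crit}=SS+\operatorname{pen}$. By (3),
$$1+b\le3(1+SS)+2|\zeta|,\qquad 1+SS\le3(1+L)+2|\zeta|.$$
Using (2), the definition of $\Gamma$ and $\varepsilon_\alpha\le1$, we obtain for all $\alpha$
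$$\operatorname{crit}(\alpha)-\|\xi\|^2\ge L(\alpha)-\Gamma-2c_0|\zeta|,$$
$$\operatorname{crit}(\alpha)-\|\xi\|^2\le L(\alpha)+(c_0+3\eta)\varepsilon_\alpha(1+L(\alpha))+\Gamma+2\eta|\zeta|.$$
Consequently,
$$L(\hat\alpha)\le\min_{\alpha\in\hat{\mathcal A}}\big\{L(\alpha)+(c_0+3\eta)\varepsilon_\alpha(1+L(\alpha))\big\}+2\Gamma+2(c_0+\eta)|\zeta|.$$
The last two terms have total mean at most $c(1+\eta)\psi(1/n)$. Since $\psi(1/n)\le\varepsilon_\alpha$ for every $\alpha$, (9) follows.

*Equal weights and $\eta=0$.* Now $\varepsilon$ and $B$ do not depend on $\alpha$. For $\alpha\in\hat{\mathcal A}$, (2) and $b\le L$ give
$$(1-c_0\varepsilon)\big(L(\hat\alpha)-L(\alpha)\big)\le2c_0\varepsilon(1+L(\alpha))+2\Gamma.$$
If $c_0\varepsilon\le1/2$, (9) follows as above.

If $c_0\varepsilon>1/2$, then $w/n$ is bounded below by a positive absolute constant, so $B\le c$. Since $|\operatorname{pen}_0|\le2B$, we have $SS(\hat\alpha)\le SS(\alpha)+4B$. By (3), $L(\hat\alpha)\le4L(\alpha)+6\|\xi\|^2+8B$ for all $\alpha\in\hat{\mathcal A}$. As $1<2c_0\varepsilon$, this again implies (9). ∎

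### A.3 Proof of Corollary 1

We use the notation of A.1 with $\tau=1/2$. By (13), $\hat U=U_{\tilde\alpha}+2\zeta$. Put $U'=U_{\tilde\alpha}+128\,\mathcal E/Q$. By (14) and (15),
$$L(\tilde\alpha)\le U',\qquad \mathbb EU'\le\inf_{\alpha\in\mathcal A}\{2R_2(x,\alpha)+256\,w_\alpha/Q\}. \tag{19}$$

*Proof of (11).* We may assume that $\mathcal A_n\neq\emptyset$. If the test defining $\alpha^\star$ fails, then
$$2L(\hat\alpha)+2L(\tilde\alpha)>4(\hat U-n^{-1/2})\ge4\big(L(\tilde\alpha)-128\,\mathcal E/Q-2|\zeta|-n^{-1/2}\big).$$
So in all cases
$$L(\alpha^\star)\le L(\hat\alpha)+256\,\mathcal E/Q+4|\zeta|+2n^{-1/2}.$$
The added terms have mean at most $c/\sqrt n\le c\,\varepsilon_\alpha$, and Theorem 2 gives (11).

*Proof of (12).* By the definition of $\alpha^\star$,
$$L(\alpha^\star)\le2L(\tilde\alpha)+8(\hat U-n^{-1/2})_+\le10U'+8(2\zeta-n^{-1/2})_+\le10U'+8\sqrt n\,\zeta^2.$$
The last term has mean at most $16/D$. In view of (19), it remains to bound $R_2(x,\alpha)$.

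Fix $i$ and translate so that $x_i=0$. Let $t_0=\pi_\alpha(0)$ and $t=\pi_\alpha(2\xi_i)$. Let $P_j$ be the orthogonal projector on the linear span of the $j$th simplex; its rank is at most $k_\alpha+1$. From $|2\xi_i-t|\le|2\xi_i-t_0|$ we get
$$|t|^2\le|t_0|^2+4\langle\xi_i,t-t_0\rangle\le|t_0|^2-4\langle\xi_i,t_0\rangle+\tfrac12|t|^2+8\max_j|P_j\xi_i|^2.$$
Since $\mathbb Ee^{|P_j\xi_i|^2/4}\le2^{(k_\alpha+1)/2}$, Jensen's inequality gives $\mathbb E\max_j|P_j\xi_i|^2\le4(k_\alpha+1+\ln N_\alpha)$. Taking expectations and summing over $i$,
$$R_2(x,\alpha)\le2b(\alpha)+64\,(k_\alpha+1+\ln N_\alpha)/D.$$
This proves (12). ∎

### A.4 Proof of Theorem 3

The proof is a hypercube argument of Assouad type. Perturbing a heavy-tailed density by a band-limited function is a classical technique in deconvolution [8].

Let $m=\max(1,\lfloor\ln M\rfloor)$, so that $2^m\le M$ and $\frac12\ln M\le m\le n$. Put $n'=n(D-k)$ and $\nu=n'/m\ge1$. We construct complexes indexed by $v\in\{\pm1\}^m$ and a prior on $x$ under which every rule $\check v$ satisfies
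$$\mathbb E[L(\check v)-R^*(x)]\ge c\,\frac{n'}Q\,\psi(1/\nu),\qquad \mathbb ER^*(x)\le c'. \tag{20}$$
This is sufficient. Indeed, (20) implies that for some $x$ the excess risk is at least $\frac c{1+c'}\frac{n'}Q\psi(1/\nu)(1+R^*(x))$, and
$$\frac{n'}Q\psi(1/\nu)\ge\frac{\sqrt{D-k}}D\,\psi\Big(\frac mn\Big)\ge\frac{\sqrt{D-k}}{\sqrt2\,D}\,\psi\Big(\frac{\ln M}n\Big).$$

*Step 1: reduction to independent tests.* In Steps 2 and 3 we choose two finite sets $F_\pm\subset[-2,2]$ and two laws $G_\pm$ on $\mathbb R$ whose fourth moments are bounded by an absolute constant. For large $A$, put
$$F(v)=\bigcup_{j=1}^m(jA+F_{v_j}),\qquad C_v=F(v)^{D-k}\times[0,1]^k.$$
The set $C_v$ is a finite disjoint union of $k$-cubes, so it is the support of a $k$-homogeneous complex. The projection on $C_v$ acts coordinatewise.

Set the last $k$ coordinates of every $x_i$ to zero. They add to the loss a term that does not depend on $v$ and has mean at most one. Divide the remaining $n'$ coordinates of $x$ into $m$ blocks of sizes $n_j\le2\nu$. Draw $u$ uniformly in $\{\pm1\}^m$. Given $u$, the coordinates in block $j$ are $jA+\vartheta$, with independent variables $\vartheta\sim G_{u_j}$.

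Consider one coordinate in block $j$, with noise $Z$. Put $Y=\vartheta+Z$ and $\ell_\pm=(\pi_{F_\pm}(Y)-\vartheta)^2$. The squared error of $\hat x_v$ in this coordinate equals $\ell_{v_j}$ whenever $|Y|<A/2-2$. Both quantities are always at most $(2+|\vartheta|+2|Z|)^2$.

This has two consequences. First, $\mathbb ER^*(x)\le\mathbb EL(u)\le c'$. Second, by dominated convergence,
$$Q\,\mathbb E[L(\check v)-R^*(x)]\ge Q\,\mathbb E[L(\check v)-L(u)]=\sum_{j=1}^m\mathbb E[\mathbf 1_{\check v_j\ne u_j}\,\Xi_j]+o(1), \tag{21}$$
where $\Xi_j$ is the sum of $\ell_{-u_j}-\ell_{u_j}$ over block $j$. The term $o(1)$ tends to zero as $A\to\infty$, uniformly over all rules. It remains to bound the sum in (21) from below by $c\,n'\psi(1/\nu)$.

The observations outside block $j$ are independent of $u_j$ and of block $j$ jointly. So $\check v_j$ is a randomized test of $u_j$ based on $n_j$ copies of $Y$.

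*Step 2: the case $\nu\ge\nu_0$, for a large absolute constant $\nu_0$.* Take $F_+=\{0,2\}$ and $F_-=\{0,-2\}$. Fix a real even Schwartz function $J$ with $J(0)=1$ and $\hat J$ supported in $[-1,1]$. For a small absolute constant $a>0$, put
$$H=\tfrac12\sqrt{\ln\nu}\ge1,\qquad \delta=a\sqrt{H/\nu},\qquad h(y)=J(H(y+1))-J(H(y-1)).$$
The function $h$ is odd, and $\hat h(\omega)=2iH^{-1}\hat J(\omega/H)\sin\omega$. Define $\chi$ by $\hat\chi(\omega)=\hat h(\omega)e^{\omega^2/2}$. Then $\chi$ is real and odd, $\chi*\varphi=h$, and
$$\sup_t\,(1+t^2)^3|\chi(t)|\le\int|(1-\partial_\omega^2)^3\hat\chi|\le cH^6e^{H^2/2}\le c'\nu^{1/4}.$$

Let $g_0$ be the probability density proportional to $(1+t^2)^{-3}$. Since $\delta\nu^{1/4}\to0$ as $\nu\to\infty$, we have $\delta|\chi|\le g_0$ for $\nu_0$ large. Let $G_\pm$ have the densities $g_0\pm\delta\chi$. These densities are at most $2g_0$, so their fourth moments are bounded.

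Under $G_\pm$, the variable $Y$ has density $f_\pm=f_0\pm\delta h$, where $f_0=g_0*\varphi\ge c(1+y^2)^{-3}$. Therefore
$$\int(\sqrt{f_+}-\sqrt{f_-})^2\le2\delta^2\int\frac{h^2}{f_0}\le\frac{c\delta^2}H=\frac{ca^2}\nu.$$
The squared Hellinger distance is subadditive over products, and $n_j\le2\nu$. We can thus fix $a$, independently of $\nu_0$, so that the two laws of a block are at total variation distance at most $1/2$. Then $\mathbb P(\check v_j\ne u_j)\ge1/4$.

We now compute the cost of an error. Almost surely, $\ell_+=\vartheta^2+4(1-Y+Z)\mathbf 1_{Y>1}$. If $Y$ has density $f$, then $\mathbb E[Z\mathbf 1_{Y>1}]=\mathbb E\varphi(1-\vartheta)=f(1)$. Together with the symmetric computation for $\ell_-$, this gives
$$\mathbb E\ell_\pm=\mathbb E\vartheta^2+4f(\pm1)-4\int_1^\infty(y-1)f(\pm y)\,dy.$$
Since $f_0$ is even and $h$ is odd, for both values of $u_j$ we get
$$\gamma:=\mathbb E[\ell_{-u_j}-\ell_{u_j}\mid u_j]=8\delta\Big(1-J(2H)+\int_1^\infty(y-1)h(y)\,dy\Big).$$
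Both $J(2H)$ and the integral are $O(H^{-2})$. So $\gamma\ge4\delta$ for $\nu_0$ large.

The bound on the fourth moments gives $\mathbb E|\Xi_j-n_j\gamma|\le c\sqrt{n_j}$. Hence the sum in (21) is at least
$$\sum_{j=1}^m(n_j\delta-c\sqrt{n_j})\ge\sqrt{mn'}\,(a\sqrt H-c).$$
For $\nu_0$ large, this is at least $\frac a2\sqrt{mn'H}\ge c'n'\psi(1/\nu)$.

*Step 3: the case $\nu<\nu_0$.* Take $F_+=\{1\}$ and $F_-=\{-1\}$, and let $G_\pm$ be the Dirac mass at $\pm1$. Then $\Xi_j=4n_j$. The best test of $u_j$ errs with probability $\mathbb P(Z>\sqrt{n_j})\ge\mathbb P(Z>\sqrt{2\nu_0})$. So the sum in (21) is at least $c\,n'\ge c\,n'\psi(1/\nu)$.

In both cases, choosing $A$ large enough gives (20). ∎
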